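\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Zp}{\mathbb{Z}_+}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[An integral formula for a bulk queue]{A short proof of a corrected integral formula for the bulk queue $M/M(m,m)/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
U. Fidalgo stated an integral formula for the transition probabilities of the Markovian queue with arrival rate $\lambda$ that serves batches of exactly $m$ customers at rate $\mu$. It involves multi-orthogonal polynomials and distributions on a star. The statement in his preprint needs two corrections: the distributions must be changed, and the states are transient only if $\lambda>m\mu$. We give a short proof of the corrected theorem for all $m\geq 1$ and $\lambda,\mu>0$, with explicit distributions. It rests on one row of the resolvent and one change of contour. The formula also gives the limit of the transition probabilities, which is approached exponentially fast when $\lambda\neq m\mu$.
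\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

The study of queues served in groups goes back to N. Bailey \cite{B}. In the model $M/M(m,m)/1$ (see \cite[Chapter 4]{Med}) customers come one at a time at rate $\lambda>0$. Whenever at least $m\geq 1$ of them are present, a group of exactly $m$ leaves at rate $\mu>0$. Put $c=\lambda+\mu$ and $\Zp=\{0,1,2,\ldots\}$, and let $P_{n,r}(t)$ be the probability of passing from $n$ to $r$ customers in time $t$.

\begin{remark}\label{conditions}
Our terminology follows \cite{And}. A matrix function $\mathbf{P}(t)=[P_{n,r}(t)]_{(n,r)\in\Zp^2}$, $t\geq0$, is a transition probability function when
\begin{enumerate}
\item its entries are nonnegative and $\mathbf{P}(0)=\I$;
\item each of its rows has sum $1$;
\item $\mathbf{P}(s+t)=\mathbf{P}(s)\mathbf{P}(t)$ for $s,t\geq0$;
\item $\mathbf{P}(t)\to\I$ entrywise as $t\to0$.
\end{enumerate}
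The set $\Zp$ is irreducible if every entry is positive for $t>0$. A state $n$ is transient if $\int_0^\infty P_{n,n}(t)\,dt<\infty$, and persistent otherwise.
\end{remark}

The backward equations of the queue, understood entry by entry, are
\begin{equation}\label{ivp}
\mathbf{P}'(t)=\A\mathbf{P}(t),\quad t\geq0,\qquad \mathbf{P}(0)=\I,
\end{equation}
where the nonzero entries of $\A=[a_{n,r}]$ are
\[
a_{n,n+1}=\lambda,\qquad a_{n,n-m}=\mu\quad(n\geq m),\qquad
a_{n,n}=\begin{cases}-\lambda,& n<m,\\ -c,& n\geq m.\end{cases}
\]

For $m=1$ this is a birth and death process, and S. Karlin and J. McGregor \cite{KMc} solved \eqref{ivp} by an integral of orthogonal polynomials. U. Fidalgo \cite{F} proposed an extension to every $m$ (see also \cite{F2,F3}), building on the theory of higher order three-term recurrences in \cite{AKS,AKV}. His argument goes through interlacing of zeros, the branches of an algebraic function, strong and ratio asymptotics, a quadrature rule, convergence of Hermite--Pad\'e approximants, and the Sokhotski--Plemelj formula. We need none of these tools. Karlin--McGregor formulas are also known for banded matrices with a positive bidiagonal factorization \cite{BFM,Man}. They do not apply directly here, since for $m>1$ the band of $\A$ contains zero diagonals.

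We use the same polynomials as \cite{F}. The first family is given by
\begin{equation}\label{recQ}
\begin{aligned}
Q_n(x)&=(1+x/\lambda)^n, && 0\leq n\leq m,\\
(x+c)Q_n(x)&=\lambda Q_{n+1}(x)+\mu Q_{n-m}(x), && n\geq m.
\end{aligned}
\end{equation}
The dual vectors $\mathbf{q}_r=(q_{0,r},\ldots,q_{m-1,r})$ start from $\mathbf{q}_{-1}=\mathbf{0}$ and $q_{j,r}=\delta_{j,r}$ for $0\leq r<m$, and they obey
\begin{equation}\label{recq}
\mu\,\mathbf{q}_{r+m}(x)+\lambda\,\mathbf{q}_{r-1}(x)=
\begin{cases}(x+\lambda)\,\mathbf{q}_r(x),&0\leq r<m,\\ (x+c)\,\mathbf{q}_r(x),& r\geq m.\end{cases}
\end{equation}

To describe the distributions, set $\alpha=\pi/(m+1)$, $\varepsilon=e^{2i\alpha}$, and
\[
\Sigma=\bigcup_{k=0}^m\,[-c,\,-c+a\varepsilon^k],\qquad
a=\frac{m+1}{m}\,(m\mu\lambda^m)^{1/(m+1)}.
\]
For $|\theta|\leq\alpha$ define the smooth even functions
\begin{equation}\label{Ru}
R(\theta)=\left(\frac{\mu\sin m\theta}{\lambda\sin\theta}\right)^{1/(m+1)},\qquad
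u(\theta)=\lambda R(\theta)\,\frac{\sin(m+1)\theta}{\sin m\theta}.
\end{equation}
Lemma \ref{star} shows that $u$ decreases from $a$ to $0$ on $[0,\alpha]$. Hence
\[
w_j(u(\theta))=\frac{\sin(j+1)\theta}{\pi\lambda R(\theta)^{j+1}},\qquad 0\leq\theta\leq\alpha,\quad j=0,\ldots,m-1,
\]
defines continuous weights on $[0,a]$, positive on $(0,a)$. We spread them over the star $\Sigma$ as complex measures $\tau_j$:
\begin{equation}\label{tau}
\int f\,d\tau_j=\sum_{k=0}^m\varepsilon^{-jk}\int_0^a f(-c+\varepsilon^k u)\,w_j(u)\,du.
\end{equation}
Finally, $\zeta$ always denotes an $m$th root of unity, and $x_\zeta=\lambda(\zeta-1)$. These $m$ points are the zeros of $1-Q_m$.

\begin{theorem}\label{biorth}
Let $m\geq1$ and $\lambda,\mu>0$. For $j=0,\ldots,m-1$ the formula
\begin{equation}\label{sigma}
\int f\,d\sigma_j=\frac1m\sum_{\zeta}\left[\zeta^{-j}f(x_\zeta)-\lambda\zeta\int\frac{f(x)-f(x_\zeta)}{x-x_\zeta}\,d\tau_j(x)\right]
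\end{equation}
defines a compactly supported distribution of order at most one in the plane, and
\begin{equation}\label{orth}
\sum_{j=0}^{m-1}\int Q_n(x)\,q_{j,r}(x)\,d\sigma_j(x)=\delta_{n,r},\qquad (n,r)\in\Zp^2.
\end{equation}
Away from the points $x_\zeta$, the distribution $\sigma_j$ is the measure $\tau_j/(1-Q_m)$ on $\Sigma$. If no $x_\zeta$ lies on $\Sigma$, then $\sigma_j$ is this measure plus point masses at the $x_\zeta$.
\end{theorem}

The behavior for large times depends on the largest positive root $b$ of the equation $\lambda b+\mu b^{-m}=c$. We have $b>1$ if $\lambda<m\mu$, and $b=1$ otherwise (see Subsection \ref{substar}). The main result is the following.

\begin{theorem}\label{main}
Let $m\geq1$ and $\lambda,\mu>0$. Exactly one transition probability function solves \eqref{ivp}. With $\sigma_j$ as in \eqref{sigma}, its entries are
\begin{equation}\label{formula}
P_{n,r}(t)=\sum_{j=0}^{m-1}\int e^{xt}\,Q_n(x)\,q_{j,r}(x)\,d\sigma_j(x),\qquad (n,r)\in\Zp^2.
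\end{equation}
The set $\Zp$ is irreducible, and for each pair $(n,r)$
\begin{equation}\label{limit}
\lim_{t\to\infty}P_{n,r}(t)=\pi_r:=\frac{b^{\min\{r+1,m\}}-1}{m\,b^{r+1}}.
\end{equation}
Moreover:
\begin{enumerate}
\item if $\lambda>m\mu$, all states are transient and $P_{n,r}(t)\to0$ exponentially;
\item if $\lambda=m\mu$, all states are persistent and $P_{n,r}(t)\to0$, but not exponentially;
\item if $\lambda<m\mu$, all states are persistent, $(\pi_r)$ is a positive probability vector, and $P_{n,r}(t)\to\pi_r$ exponentially.
\end{enumerate}
\end{theorem}

\begin{remark}\label{corrections}
The main theorem of \cite{F} is false as printed. Theorem \ref{main} departs from it in two places, and in both a change is unavoidable. (These comments concern the preprint \cite{F}; we have not seen the later chapter \cite{F3}.)

(a) It is asserted in \cite{F} that whenever $m>1$ all states are transient and $P_{n,r}(t)\to0$ exponentially for large $t$. Take $m=2$, $\lambda=3$, $\mu=4$. The probability vector with $\pi_0=1/4$ and $\pi_r=3/2^{r+2}$ for $r\geq1$ satisfies $\pi\A=0$. It is therefore stationary, which rules out both assertions. By Theorem \ref{main} they hold exactly when $\lambda>m\mu$.

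(b) The distribution $\sigma_0$ in \cite{F} has a density on a star that is invariant under rotation by $2\alpha$ about $-c$. Thus $\int(x+c)\,d\sigma_0=0$. But \eqref{orth} with $r=0$ and $n=0,1$ requires $\int d\sigma_0=1$ and $\int(x+c)\,d\sigma_0=\mu$. (If the density is taken against the complex line element on outward arms, rather than arc length, the total mass is $0$.) So the distributions of \cite{F} must be replaced for all values of the parameters. Our star also has a different radius when $m>1$: it contains $m\mu\lambda^m$ where \cite{F} has $\mu\lambda^m/m$.
\end{remark}

Several ingredients are known. The chain is the phase process of the queue $E_m/M/1$, so the threshold $\lambda=m\mu$, the vector $(\pi_r)$, and the computation of Laplace transforms from one root of a characteristic equation, as in Lemma \ref{row}, are classical \cite{JN,Med,T}. Lemma \ref{cyclic} is the algebraic step of \cite{F}, which we keep. Measures on a star for constant recurrence coefficients are studied in \cite{AKS}. The polar parametrization \eqref{Ru} is the device used for the Fuss--Catalan and Raney densities; see \cite{FL} and its references. Divided differences are the usual way to divide a functional by a polynomial (a Geronimus transformation), and \eqref{unif} below is Jensen's uniformization \cite{J}. Our contribution is the formula \eqref{sigma} and its short derivation.

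Section \ref{auxiliary} proves three lemmas and combines them to identify $\sigma_j$. Section \ref{proofs} deduces both theorems. No result of the works just cited is assumed.

\section{Auxiliary results}\label{auxiliary}

\subsection{The operator $\A$}

We work in the Banach algebra of matrices with finite norm $\|\mathbf{M}\|=\sup_n\sum_r|\mathbf{M}_{n,r}|$, which acts on summable row vectors from the right. Since $\|\A\|=2c$, the power series of an entire function $f$ defines a matrix $f(\A)$, and $(fg)(\A)=f(\A)g(\A)$. Let $\e_0,\e_1,\ldots$ be the standard column vectors, and put $\e_{-1}=\mathbf{0}$.

\begin{lemma}\label{cyclic}
For every entire function $f$ and all $(n,r)\in\Zp^2$,
\[
f(\A)_{n,r}=\sum_{j=0}^{m-1}(f\,Q_n\,q_{j,r})(\A)_{0,j}.
\]
\end{lemma}

\begin{proof}
The rows and columns of $\A$ satisfy
\begin{align*}
\e_k^\top(\A+\lambda\I)&=\lambda\e_{k+1}^\top, & (\A+\lambda\I)\e_k&=\mu\e_{k+m}+\lambda\e_{k-1}, && k<m,\\
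\e_k^\top(\A+c\I)&=\lambda\e_{k+1}^\top+\mu\e_{k-m}^\top, & (\A+c\I)\e_k&=\mu\e_{k+m}+\lambda\e_{k-1}, && k\geq m.
\end{align*}
These are the recurrences \eqref{recQ} and \eqref{recq}. By induction, $\e_n^\top=\e_0^\top Q_n(\A)$ and $\e_r=\sum_j q_{j,r}(\A)\e_j$. Substitute both in $\e_n^\top f(\A)\e_r$.
\end{proof}

So only the top row of $f(\A)$ matters. We compute the top row of the resolvent in terms of a parameter $\omega$, writing from now on
\begin{equation}\label{zy}
z=z(\omega)=\lambda\omega+\mu\omega^{-m}-c,\qquad y=1+z/\lambda.
\end{equation}

\begin{lemma}\label{row}
Let $|\omega|>1$. If $z\I-\A$ is invertible and $y^m\neq1$, then
\[
(z\I-\A)^{-1}_{0,r}=\frac{v_r}{\lambda(y^m-1)},\qquad
v_r=\begin{cases}y^{m-1-r}-\omega^{-r-1},& r\leq m-1,\\ (\omega^m-1)\,\omega^{-r-1},& r\geq m-1.\end{cases}
\]
\end{lemma}

\begin{proof}
The two expressions agree at $r=m-1$, and the row $\mathbf{v}=(v_0,v_1,\ldots)$ is summable. For $r\geq m$, \eqref{zy} gives
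\[
(z+c)v_r-\lambda v_{r-1}-\mu v_{r+m}=0.
\]
For $0\leq r<m$ the powers of $y$ cancel, because $z+\lambda=\lambda y$, and
\[
(z+\lambda)v_r-\lambda v_{r-1}-\mu v_{r+m}=\bigl[\lambda(\omega-y)-\mu(1-\omega^{-m})\bigr]\omega^{-r-1}=0.
\]
The left sides are the entries of $\mathbf{v}(z\I-\A)$, except that entry $0$ of that row lacks the term $-\lambda v_{-1}$. As $v_{-1}=y^m-1$, we get $\mathbf{v}(z\I-\A)=\lambda(y^m-1)\e_0^\top$.
\end{proof}

\subsection{The function $z(\omega)$ and the star}\label{substar}

On $(0,\infty)$ we have $z''>0$ and $z(1)=0$. The minimum of $z$ is $a-c$, attained at $R(0)=(m\mu/\lambda)^{1/(m+1)}$. Consequently
\begin{equation}\label{gap}
a\leq c,\quad\text{with equality if and only if }\lambda=m\mu.
\end{equation}
It also follows that the largest positive zero $b$ of $z$ exceeds $1$ if $\lambda<m\mu$ and equals $1$ otherwise, and that $z>0$ on $(b,\infty)$.

\begin{lemma}\label{star}
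The function $u$ decreases strictly from $a$ to $0$ on $[0,\alpha]$. If $F$ is entire, $\varrho>0$ and $0\leq j<m$, then
\[
\frac1{2\pi i}\oint_{|\omega|=\varrho}F(z(\omega))\,\frac{z'(\omega)}{\omega^{j+1}}\,d\omega=\lambda\int F\,d\tau_j.
\]
\end{lemma}

\begin{proof}
Let $\varphi(\theta)=R(\theta)e^{i\theta}$ for $|\theta|\leq\alpha$. Since $\mu R^{-m}=\lambda R\sin\theta/\sin m\theta$,
\[
z(\varphi(\theta))+c=\lambda R(\theta)\,\frac{e^{i\theta}\sin m\theta+e^{-im\theta}\sin\theta}{\sin m\theta}=u(\theta).
\]
The derivative $\varphi'=(R'+iR)e^{i\theta}$ never vanishes, and $z'(\omega)=0$ requires $\omega^{m+1}>0$. Hence $u'\neq0$ on $(0,\alpha]$. As $u(0)=a$ and $u(\alpha)=0$, the first claim follows.

The arcs $\varepsilon^k\varphi$, $k=0,\ldots,m$, join into a closed curve that winds once around the origin. The integrand is holomorphic in $\mathbb{C}\setminus\{0\}$, so this curve can replace the circle. On the $k$th arc $z=-c+\varepsilon^ku(\theta)$, because $\varepsilon^{-m}=\varepsilon$. Pairing $\theta$ with $-\theta$, we find that this arc contributes
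\[
\frac{\varepsilon^{-jk}}{2\pi i}\int_0^\alpha F(-c+\varepsilon^ku(\theta))\,
\frac{e^{-i(j+1)\theta}-e^{i(j+1)\theta}}{R(\theta)^{j+1}}\,u'(\theta)\,d\theta.
\]
After the substitution $u=u(\theta)$, this is $\lambda$ times the $k$th term of \eqref{tau}.
\end{proof}

\subsection{Integral expression of the top row of $f(\A)$}

We shall use the partial fraction decompositions
\begin{equation}\label{fractions}
\frac{y^k}{\lambda(y^m-1)}=\frac1m\sum_\zeta\frac{\zeta^{k+1}}{z-x_\zeta},\qquad y=1+\frac z\lambda,\quad 0\leq k<m.
\end{equation}
Let $D$ be the disk $|x|\leq 2c$. It contains every $x_\zeta$ and, by \eqref{gap}, the star $\Sigma$.

\begin{proposition}\label{toprow}
If $f$ is entire and $0\leq j<m$, then $f(\A)_{0,j}=\int f\,d\sigma_j$.
\end{proposition}

\begin{proof}
Take $\varrho>1$ so large that $z(\omega)\notin D$ for $|\omega|\geq\varrho$ and the image of the circle $|\omega|=\varrho$ winds once around $D$. All contour integrals below are over this circle, with $dz=z'(\omega)\,d\omega$. Termwise integration of the Neumann series gives $f(\A)=\frac1{2\pi i}\oint f(z)(z\I-\A)^{-1}dz$. By Lemma \ref{row} and \eqref{fractions},
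\[
f(\A)_{0,j}=\frac1m\sum_\zeta\left[\frac{\zeta^{-j}}{2\pi i}\oint\frac{f(z)}{z-x_\zeta}\,dz-\frac{\zeta}{2\pi i}\oint\frac{f(z)}{z-x_\zeta}\,\frac{dz}{\omega^{j+1}}\right].
\]
The first term in the bracket is $\zeta^{-j}f(x_\zeta)$. In the second we may replace $f(z)$ by $f(z)-f(x_\zeta)$. Indeed, $\omega^{-j-1}z'(\omega)/(z(\omega)-x_\zeta)$ is holomorphic for $|\omega|\geq\varrho$ and is $O(\omega^{-2})$ at infinity, so its integral vanishes. Now Lemma \ref{star}, applied to the entire function $F(z)=(f(z)-f(x_\zeta))/(z-x_\zeta)$, yields the right side of \eqref{sigma}.
\end{proof}

\section{Proofs of Theorem \ref{biorth} and Theorem \ref{main}}\label{proofs}

Lemma \ref{cyclic} and Proposition \ref{toprow} give, for every entire function $f$,
\begin{equation}\label{calculus}
f(\A)_{n,r}=\sum_{j=0}^{m-1}\int f\,Q_n\,q_{j,r}\,d\sigma_j,\qquad (n,r)\in\Zp^2.
\end{equation}

\subsection{Proof of Theorem \ref{biorth}}

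The measures $\tau_j$ are finite and have no atoms. For a smooth $f$, the quotients in \eqref{sigma} are bounded by the Lipschitz constant of $f$ on $D$. Hence $\sigma_j$ is a compactly supported distribution of order at most one. The relations \eqref{orth} are \eqref{calculus} with $f=1$.

If $f$ vanishes near the points $x_\zeta$, or if none of them lies on $\Sigma$, we can integrate the two terms of each quotient separately. By \eqref{fractions} with $k=0$, the terms containing $f(x)$ add up to $\int f\,(1-Q_m)^{-1}d\tau_j$. The others are multiples of the values $f(x_\zeta)$. This proves the last two assertions. \qed

\subsection{Proof of Theorem \ref{main}}

\subsubsection*{Existence and the integral formula}
The function $\mathbf{P}(t)=e^{t\A}$ solves \eqref{ivp} and has properties (3) and (4) of Remark \ref{conditions}. Its entries are \eqref{formula}, by \eqref{calculus} with $f(x)=e^{xt}$. The matrix $\mathbf{K}=\I+\A/c$ is nonnegative with row sums $1$, and
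\begin{equation}\label{unif}
\mathbf{P}(t)=e^{-ct}\sum_{k=0}^\infty\frac{(ct)^k}{k!}\,\mathbf{K}^k.
\end{equation}
This gives properties (1) and (2). One can go from $n$ to $r$ along positive entries of $\mathbf{K}$ by climbing to a state $r+km\geq n$, $k\geq0$, and then serving $k$ batches. So \eqref{unif} gives irreducibility too.

\subsubsection*{Uniqueness}
Let $\mathbf{E}$ be the difference of two transition probability functions that solve \eqref{ivp}. Its entries are bounded by $1$, and $\mathbf{E}(t)=\int_0^t\A\mathbf{E}(s)\,ds$ entrywise. By induction they are bounded by $(2ct)^k/k!$ for every $k$. Hence $\mathbf{E}=0$.

\subsubsection*{Convergence}
By \eqref{gap}, we have $\re x\leq a-c\leq0$ on $\Sigma$, and $\re x<0$ on $\Sigma\setminus\{0\}$. The function $1/x$ is $\tau_j$-integrable. This is clear if $a<c$. If $a=c$, the origin is the tip of an arm. There $a-u(\theta)$ has exact order $\theta^2$, since $z'(R(0))=0\neq z''(R(0))$. Thus $w_j(u)=O(\sqrt{a-u})$, which suffices.

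Fix $n,r,j$ and put $f(x)=e^{xt}Q_n(x)q_{j,r}(x)$, with $t\geq1$. On $D$ we have $|f(x)|\leq Ce^{t\re x}$ and $|f'(x)|\leq Cte^{t\re x}$, where $C$ does not depend on $t$. The bracket with $\zeta=1$ in \eqref{sigma} equals
\[
f(0)\left(1+\lambda\int\frac{d\tau_j(x)}{x}\right)-\lambda\int\frac{f(x)}{x}\,d\tau_j(x).
\]
The first term depends on neither $t$ nor $n$, because \eqref{recQ} gives $Q_n(0)=1$. The second is $O(e^{-(c-a)t})$, and by dominated convergence it tends to $0$ even if $a=c$.

For $\zeta\neq1$ we have $\re x_\zeta<0$, so $f(x_\zeta)$ decays exponentially. Integrating $f'$ along a segment, we get for $x\in\Sigma\setminus\{x_\zeta\}$
\[
\left|\frac{f(x)-f(x_\zeta)}{x-x_\zeta}\right|\leq Ct\int_0^1e^{t[(1-s)\re x+s\re x_\zeta]}\,ds.
\]
The right side is at most $C/|\re x_\zeta|$ and tends to $0$ when $x\neq0$. If $a<c$, it does so exponentially and uniformly on $\Sigma$.

Therefore $P_{n,r}(t)$ has a limit $L_r$ that does not depend on $n$, and the convergence is exponential if $\lambda\neq m\mu$.

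\subsubsection*{The value of the limit}
Let $\omega>b$, so that $z>0$ and $y>1$. Since $\|\mathbf{P}(t)\|=1$, the Laplace transform of $\mathbf{P}$ at $z$ converges and is the inverse of $z\I-\A$. By Lemma \ref{row},
\begin{equation}\label{laplace}
\int_0^\infty e^{-zt}P_{0,r}(t)\,dt=\frac{v_r}{\lambda(y^m-1)}.
\end{equation}
Multiply by $z$ and let $\omega\downarrow b$. Then $z\downarrow0$, and the left side tends to $L_r$. On the right, $\lambda(y^m-1)\sim mz$ and $v_r\to m\pi_r$. This proves \eqref{limit}.

\subsubsection*{The three cases}
If $\lambda>m\mu$, then $b=1$ and $\pi_r=0$. The convergence is exponential, so every state is transient.

If $\lambda<m\mu$, then $b>1$ and $\pi_r>0$, so every state is persistent. Also
\[
m\sum_{r\geq0}\pi_r=m+\sum_{r\geq m}b^{m-1-r}-\sum_{r\geq0}b^{-r-1}=m.
\]

If $\lambda=m\mu$, then $b=1$, $\pi_r=0$ and $z'(1)=0$. As $\omega\downarrow1$ we have $y^m-1=O((\omega-1)^2)$, while $v_0\geq1-1/\omega$. Hence \eqref{laplace} gives $\int_0^\infty P_{0,0}(t)\,dt=\infty$. Since
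\[
P_{n,r}(t+2)\geq P_{n,0}(1)\,P_{0,0}(t)\,P_{0,r}(1),
\]
no entry of $\mathbf{P}$ is integrable on $[0,\infty)$. So every state is persistent and no entry decays exponentially. \qed

\end{document}
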